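# On the Coefficients and Sparsity of Knapsack Formulations after a Change of Basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

In its original variables, a 0/1-knapsack set with $n$ items may need exponentially many inequalities if the coefficients are to be small, and it may need completely dense inequalities. Both defects can be removed by adding variables. This article asks what can be achieved by changing the variables without adding any. We show that every knapsack set is unimodularly equivalent to the set of integer solutions of $2n+1$ inequalities with integer coefficients of absolute value $O(\sqrt n)$. For infinitely many $n$, this is optimal up to a constant factor among all mixed-integer formulations with $n$ variables and at most $2^{\gamma n^{1/4}}$ inequalities, where $\gamma>0$ is a constant. For two knapsack constraints, in contrast, all formulations with $n$ variables and polynomially many inequalities may need coefficients of size $2^{\Omega(n)}$. Finally, if the coefficients are unrestricted, every knapsack set is unimodularly equivalent to the set of integer solutions of $2n+1$ inequalities with at most two non-zeros each.

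## 1 Introduction

Let $a\in\mathbb Z^n_{>0}$ and let $\beta$ be an integer with $0\le\beta<\mathbf 1^\top a$. The *knapsack set*

$$X^{a,\beta}:=\{x\in\{0,1\}^n : a^\top x\le\beta\}$$

has an integer formulation with only $2n+1$ inequalities. One of them, however, is dense and may have very large coefficients.

As long as the variables $x$ are kept, this cannot be avoided. Muroga et al. [12] showed that the knapsack inequality can be replaced by an equivalent one with coefficients at most $n^{(1/2+o(1))n}$. Håstad [5] proved that this size can be necessary, see also Alon and Vũ [2]. A weaker reduction can be computed in polynomial time by the method of Frank and Tardos [4]. Hojny, Lüthen, and Pfetsch [6] considered formulations with several inequalities. They found knapsack sets that need exponentially many inequalities with ternary coefficients, i.e., coefficients in $\{0,\pm1\}$, as well as knapsack sets that need an inequality with $n$ non-zeros. They also observed that both phenomena disappear if enough variables are added.

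Their definition of a formulation admits a third possibility, which they do not explore: one may keep the *number* of variables and pass to another basis of $\mathbb Z^n$. Such changes of basis are an established preprocessing technique, see Aardal et al. [1], Krishnamoorthy and Pataki [8], and Pataki and Tural [13]. These works apply basis reduction to a given constraint matrix and mainly study the effect on branch-and-bound. For a knapsack, the columns of this matrix generate a lattice of determinant at least $\|a\|_2$, so the resulting coefficients are not bounded in terms of $n$. Even if $a$ is first reduced as in [12], the determinant controls only the geometric mean of the column lengths and not the longest column. We are not aware of earlier work on how small or how sparse a formulation of the *set* $X^{a,\beta}$ can be when both the inequalities and the basis may be chosen.

We answer this question in three parts.

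First, $2n+1$ inequalities with coefficients $O(\sqrt n)$ always suffice (Theorem 5). For infinitely many $n$, some knapsack set needs coefficients $\Omega(\sqrt n)$ in every formulation with $n$ variables and at most $2^{\gamma n^{1/4}}$ inequalities (Theorem 11). Some bound on the number of inequalities is necessary here, because every binary set has a ternary formulation of exponential size.

Second, the upper bound fails for two knapsack constraints. In this case, formulations with $n$ variables and polynomial size can require coefficients $2^{\Omega(n)}$ (Theorem 12).

Third, with unrestricted coefficients, a binary set given by $r$ inequalities has a formulation with $n$ variables, $2n+r$ inequalities, and at most $2r$ non-zeros per inequality (Theorem 13). For knapsack sets this gives two non-zeros, which is optimal whenever the set is full-dimensional.

Note that our upper bounds are existence statements. We do not claim that the formulations can be found in polynomial time.

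The article is organized as follows. Section 2 contains the definitions and two general tools. Section 3 treats bounded coefficients, and Section 4 treats sparsity.

## 2 Basics of Formulations without Additional Variables

We write $[n]:=\{1,\dots,n\}$ and denote the unit vectors by $e_i$. For a vector or matrix $M$, let $\|M\|$ be the largest absolute value of an entry. The componentwise fractional part of $u\in\mathbb R^n$ is $\{u\}:=u-\lfloor u\rfloor$. The following is [6, Definition 2] with the number of variables fixed.

**Definition 1.** An *$n$-variable formulation* of $X\subseteq\{0,1\}^n$ consists of a polyhedron $Q=\{y\in\mathbb R^n: My\le b\}$, where $M\in\mathbb Z^{m\times n}$ and $b\in\mathbb R^m$, and an affine map $\pi\colon\mathbb R^n\to\mathbb R^n$ such that

$$X=\pi\big(Q\cap(\mathbb Z^{n'}\times\mathbb R^{n-n'})\big)$$

for some $n'\le n$. Its *size* is $m$ and its *coefficient size* is $\|M\|$. It is *$s$-sparse* if each row of $M$ has at most $s$ non-zeros.

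Our lower bounds place no restriction on $b$, $\pi$, or $n'$. In our constructions, all variables are integral and $\pi$ is unimodular.

The first tool is Spencer's discrepancy theorem, combined with the bound on linear discrepancy by hereditary discrepancy.

**Theorem 2** (Spencer [14], Lovász et al. [10]). *There is a constant $C$ such that for all $r\le n$, $V\in[-1,1]^{n\times r}$, and $\theta\in\mathbb R^r$ there exists $z\in\mathbb Z^r$ with $\|V(\theta-z)\|\le C\sqrt n$.*

The second tool shows that, for sets that fill enough of the cube, large numbers cannot be hidden in $\pi$. We say that $w\in\mathbb Z^n$ *cuts off* a point $\bar x$ from $X$ if $w^\top\bar x>\max\{w^\top x: x\in X\}$.

**Lemma 3.** *Let $X\subseteq\{0,1\}^n$ contain $0,e_1,\dots,e_n$, and assume that for every $u\in\mathbb R^n$ at least one of $\{u\}$ and $\{-u\}$ lies in $\operatorname{conv}(X)$. If $X$ has an $n$-variable formulation of size $m$ and coefficient size $c$, then there are $W\in\mathbb Z^{m\times n}$ and a unimodular matrix $U$ such that*

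$$\|U\|\le c,\qquad \|WU\|\le c,$$

*and every point of $\mathbb Z^n\setminus X$ is cut off from $X$ by a row of $W$.*

*Proof.* Since $X$ is full-dimensional, $\pi$ is bijective. After translating $Q$ by the mixed-integer vector $-\pi^{-1}(0)$, we have $\pi(y)=Uy$. The additive group $\Gamma:=U(\mathbb Z^{n'}\times\mathbb R^{n-n'})$ contains $X$ and hence $\mathbb Z^n$. Moreover, $\operatorname{conv}(X)\cap\Gamma\subseteq\pi(Q)\cap\Gamma=X$.

If $u\in\Gamma$, then $\{u\}$ and $\{-u\}$ lie in $\Gamma$, so one of them lies in $X$. Thus $u$ is integral, and $\Gamma=\mathbb Z^n$. Consequently, $n'=n$, the matrix $U$ is unimodular, and $W:=MU^{-1}$ is an integral matrix with $X=\{x\in\mathbb Z^n: Wx\le b\}$.

It remains to bound a column $u$ of $U$. Let $\varepsilon>1/\|u\|$. After possibly negating $u$, we have $\{-\varepsilon u\}\in\operatorname{conv}(X)$. The integer point $\lceil\varepsilon u\rceil=\varepsilon u+\{-\varepsilon u\}$ is not binary, so it is cut off by a row $w$ of $W$. By integrality,

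$$w^\top\lceil\varepsilon u\rceil\ge w^\top\{-\varepsilon u\}+1.$$

Hence $1\le\varepsilon\, w^\top u\le\varepsilon c$. Letting $\varepsilon$ tend to $1/\|u\|$ yields $\|u\|\le c$. $\square$

## 3 Bounded Coefficients

In this section, we first construct formulations with coefficients $O(\sqrt n)$. We then prove the matching lower bound and apply the same technique to two knapsack constraints.

### 3.1 Formulations with Coefficients $O(\sqrt n)$ for Knapsack Problems

Muroga et al. [12] bound the weights by applying Cramer's rule to a vertex of the polyhedron of all separating inequalities. We use the same vertex, but keep its tight constraints instead of solving them.

**Lemma 4.** *For every knapsack set $X\subseteq\{0,1\}^n$ there are $x^0\in X$ and linearly independent $v_1,\dots,v_n\in\{0,\pm1\}^n$ such that a binary point $x=x^0+\sum_j\theta_jv_j$, $\theta\in\mathbb R^n$, lies in $X$ if and only if $\theta_n\le0$.*

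*Proof.* Consider the polyhedron of all $(w,\delta)\in\mathbb R^{n+1}$ with $w^\top x\le\delta$ for $x\in X$ and $w^\top x\ge\delta+1$ for $x\in\{0,1\}^n\setminus X$. It contains $(a,\beta)$, and its constraint matrix has rank $n+1$. Hence it has a vertex $(w,\delta)$, at which the constraints of $n+1$ affinely independent binary points are tight.

Since $\emptyset\ne X\ne\{0,1\}^n$, we have $w\ne0$, so $w^\top x$ is not constant on these points. We can thus number them such that $x^0,\dots,x^r\in X$ have value $\delta$ and $x^{r+1},\dots,x^n$ have value $\delta+1$, where $0\le r<n$. Define

$$v_j:=x^j-x^0\ \ (j\le r),\qquad v_j:=x^j-x^n\ \ (r<j<n),\qquad v_n:=x^n-x^0 .$$

These vectors are ternary and span $\mathbb R^n$. Moreover, $w^\top v_j=0$ for $j<n$ and $w^\top v_n=1$. Therefore $w^\top x=\delta+\theta_n$, which proves the claim. $\square$

The vectors $v_j$ need not generate $\mathbb Z^n$. We convert them into a lattice basis by the classical triangular construction, see Cassels [3], and use Theorem 2 for the rounding.

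**Theorem 5.** *For every knapsack set $X\subseteq\{0,1\}^n$ there are $x^0\in X$ and a unimodular matrix $U$ with $\|U\|\le C\sqrt n+1$ such that*

$$X=\{x^0+Uy : y\in\mathbb Z^n,\ 0\le x^0+Uy\le\mathbf 1,\ y_n\le0\}.$$

*In particular, $X$ has an $n$-variable formulation of size $2n+1$ and coefficient size $O(\sqrt n)$ with right-hand sides in $\{0,1\}$.*

*Proof.* Take $x^0,v_1,\dots,v_n$ from Lemma 4, and let $S_j$ be the span of $v_1,\dots,v_j$. The $v_j$-coordinates of the points of $S_j\cap\mathbb Z^n$ form an additive group. This group contains $1$ and is discrete by Cramer's rule, so it is generated by some $\rho_j\in(0,1]$.

Choose $u_j\in S_j\cap\mathbb Z^n$ with $u_j-\rho_jv_j\in S_{j-1}$. By Theorem 2, we can subtract an integer combination of $v_1,\dots,v_{j-1}$ from $u_j$ to achieve $\|u_j-\rho_jv_j\|\le C\sqrt n$. Then $\|u_j\|\le C\sqrt n+1$.

By induction on $j$, the vectors $u_1,\dots,u_j$ generate $S_j\cap\mathbb Z^n$. Hence $U:=(u_1,\dots,u_n)$ is unimodular. Since the $v_n$-coordinate of $Uy$ is $\rho_ny_n$, Lemma 4 gives the description of $X$. $\square$

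**Example 6.** Suppose that $a_1=1$ and that each further weight can be written as $a_j=\sum_{i<j}\sigma_{ij}a_i$ with $\sigma_{ij}\in\{0,\pm1\}$. The columns $e_j-\sum_{i<j}\sigma_{ij}e_i$, $j\ge2$, followed by $e_1$, form a ternary unimodular matrix $U$ with $a^\top U=e_n^\top$. Thus $0\le Uy\le\mathbf 1$, $y_n\le\beta$ is a ternary formulation of size $2n+1$. This applies to the weights $(1,\dots,1,2,\dots,2)$ and $(1,1,2,2,4,4,\dots)$ of [6, Examples 9 and 10], which need exponentially many ternary inequalities in the original variables.

**Remark 7.** Lemma 4 also describes $X$ by $x\in\{0,1\}^n$, $x=x^0+\sum_j\theta_jv_j$, and $\theta_n\le0$. Hence $n$ additional continuous variables make all coefficients and right-hand sides ternary.

### 3.2 A Matching Lower Bound

In view of Example 6, one might hope that a suitable basis always gives ternary coefficients. To disprove this, we construct weights $a$ such that the short integer vectors $u$ with small $|a^\top u|$ lie in a proper sublattice of $\mathbb Z^n$. We then show that a small formulation with small coefficients would provide a lattice basis consisting of such vectors. Hadamard matrices are used both to produce large weights, as in [2, 5], and to force large discrepancy, as in [14].

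**The construction.** Let $q$ be a sufficiently large power of two, $N:=q^2$, and $L:=q/4$. Identify the plane $\mathbb F_q^2$ additively with $\mathbb F_2^{\log_2N}$, and list its points as $\xi_1,\dots,\xi_N$ with $\xi_N=0$. The matrix $H$ with entries $H_{ij}:=(-1)^{\langle\xi_i,\xi_j\rangle}$ is symmetric and satisfies $H^2=NI$.

We introduce a set $B=\{p_0,\dots,p_N,h_1,\dots,h_N,t\}$ of *base types* with weights

$$\alpha(p_i):=N^i,\qquad \alpha(h_j):=\sum_{i=1}^NH_{ij}N^{i-1},\qquad \alpha(t):=\frac12\sum_{i=1}^NN^i .$$

These are integers, and they are positive because the last row of $H$ consists of ones. For $i,j\in[N]$ they satisfy

$$\alpha(h_j)=\sum_{\ell=1}^NH_{\ell j}\,\alpha(p_{\ell-1}),\qquad \alpha(p_i)=\sum_{\ell=1}^NH_{i\ell}\,\alpha(h_\ell),\qquad 2\alpha(t)=\sum_{\ell=1}^N\alpha(p_\ell). \tag{1}$$

Next, we add redundant types that can stand in for a few base types. Choose $L$ parallel classes of lines in $\mathbb F_q^2$. Each class defines a partition of $B$ into $2q+2$ *groups*, namely $\{p_0\}$, $\{t\}$, and, for each line $\Lambda$ of the class, $\{p_j:\xi_j\in\Lambda\}$ and $\{h_j:\xi_j\in\Lambda\}$. Two distinct base types share a group in at most one partition. Each group of each partition is a further *type*, whose weight is the total weight of its members.

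The knapsack has 12 items of each type, arranged in four *triples*. There are between $2N$ and $3N$ types, so the number of items satisfies $24N\le n\le36N$. For an item $i$, let $g^i\in\{0,1\}^B$ be the characteristic vector of its base type or group, so that $a_i=\alpha^\top g^i$. We set

$$\beta:=\tfrac23\mathbf 1^\top a-1,\qquad X:=X^{a,\beta}.$$

Let $\bar X$ be the set of binary points that contain exactly two items of each triple. All of them have weight $\beta+1$. They play a role similar to the hiding sets of Kaibel and Weltge [7].

The set $X$ satisfies the assumptions of Lemma 3. Indeed, $\mathbf 1^\top a\ge12\|a\|$ gives $\frac12\mathbf 1^\top a\le\beta-\|a\|$. Since $\{u\}+\{-u\}\le\mathbf 1$, one of these two points lies in the polytope $\{x\in[0,1]^n:a^\top x\le\beta-\|a\|\}$. Each vertex of this polytope has at most one fractional entry, and both of its roundings belong to $X$.

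We need three lemmata. The first identifies the proper sublattice.

**Lemma 8.** *Let $u\in\mathbb Z^n$ with $\|u\|\le q/100$ and $|a^\top u|\le N^{N/2}$, and let $z:=\sum_iu_ig^i\in\mathbb Z^B$. Then $z(t)$ is even.*

*Proof.* Each base type occurs in $L+1$ types, so $\|z\|\le12(L+1)q/100\le N/25$. With $\zeta:=(z(h_j))_{j\in[N]}$, we have

$$a^\top u=\alpha^\top z=\sum_{i=1}^ND_iN^{i-1}+z(p_N)N^N,\qquad D_i:=z(p_{i-1})+(H\zeta)_i+\frac N2\,z(t). \tag{2}$$

The $D_i$ are integers with $|D_i|\le(\frac32N+1)N/25$.

Assume that $z(t)$ is odd, let $i>N/2$, and divide (2) by $N^{i-1}$. The left-hand side then has absolute value at most 1. The terms preceding $D_i$ sum to at most $2N/25$ in absolute value, and all later terms are multiples of $N$. Hence $D_i$ is within $2N/25+1$ of a multiple of $N$. Since $\frac N2z(t)\equiv\frac N2\pmod N$, we obtain

$$|(H\zeta)_i|\ge\frac N2-\frac{3N}{25}-1\ge\frac N4\qquad\text{for all } i>N/2 .$$

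Write $\zeta=\zeta'+\zeta''$, where $\zeta'$ is the contribution of the items of base types. Then $\|\zeta'\|\le12q/100$, and $\zeta''$ is a linear combination of characteristic vectors of lines from the $L$ classes. The lines of one class are the cosets of an $\mathbb F_2$-subspace $S$ with $q$ elements. The matrix $H$ maps their characteristic vectors to vectors supported on the $q$ indices $i$ with $\xi_i\in S^\perp$. Thus $H\zeta''$ has at most $Lq=N/4$ non-zeros.

It follows that at least $N/4$ entries of $H\zeta'$ have absolute value at least $N/4$. Therefore

$$\frac{N^3}{64}\le\|H\zeta'\|_2^2=N\|\zeta'\|_2^2\le\Big(\frac{12}{100}\Big)^2N^3<\frac{N^3}{64},$$

a contradiction. $\square$

The second lemma shows that an inequality cutting off many points of $\bar X$ is close to a multiple of $a$, except in a few coordinates. Let $k$ be an integer with

$$2^k\ge4n^3\quad\text{and}\quad k^2\le L,\qquad\text{and set}\quad E:=N^{2k}. \tag{3}$$

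We call $w\in\mathbb Z^n$ *effective* if it cuts off at least $3(4/5)^k|\bar X|$ points of $\bar X$ from $X$.

**Lemma 9.** *If $w$ is effective, there are $\lambda\ge1/E$ and a set $F$ of at most $3k$ items such that $d:=w/\lambda-a$ has the following properties.*

a) *$|d_i|\le E$ for all $i\notin F$.*

b) *If $w$ cuts off $\bar x\in\bar X$, then $d_i\le E$ whenever $\bar x_i=0$, and $d_i\ge-E$ whenever $\bar x_i=1$.*

*Proof.* Let $\delta:=\max\{w^\top x:x\in X\}$, let $x^*$ maximize $w$ over $\bar X$, and put $\nu:=w^\top x^*-\delta\ge1$. The point $x^*$ omits an item with smallest coefficient from each triple.

Call a triple *wide* if two of its coefficients differ by more than $\nu/2$. In each wide triple, mark one item with largest coefficient. A point of $\bar X$ that omits two marked items is not cut off. If there are $k'$ wide triples, the fraction of $\bar X$ that is cut off is thus at most

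$$(1+k'/2)(2/3)^{k'}\le3(4/5)^{k'}.$$

Hence $k'\le k$. Let $F$ consist of the items in wide triples. Changing the omitted item of $x^*$ in one triple that is not wide gives a point that is still cut off. Therefore a) follows from b), and it suffices to prove b).

Call a type *good* if none of its triples is wide, and *bad* otherwise. At most $k$ types are bad. For a good type $T$, let $\omega(T)$ be the smallest coefficient in its first triple.

*Step 1: The coefficients grow.* Choose $0\le j_0<\dots<j_k\le2k$ such that all types $p_{j_\ell}$ are good, and write $\omega_\ell:=\omega(p_{j_\ell})$. Starting from $x^*$, remove an item of the first triple of $p_{j_\ell}$ and add the omitted items of the first triples of $p_{j_0},\dots,p_{j_{\ell-1}}$. The weight decreases, so the new point lies in $X$, and its $w$-value is smaller by at least $\nu$. The removed coefficient is at most $\omega_\ell+\nu/2$, which gives

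$$\omega_\ell\ge\frac\nu2+\omega_0+\dots+\omega_{\ell-1},\qquad \ell=0,\dots,k .$$

With $\tau:=\omega_0+\nu/2$, it follows that

$$\tau\ge\nu\ge1\qquad\text{and}\qquad\omega_k\ge2^{k-1}\tau\ge2n^3\tau. \tag{4}$$

We call the items of the first triple of $p_{j_0}$ *spare*. Their coefficients are at most $\tau$, and each point of $\bar X$ contains two of them. Removing a spare item from a binary point of weight $\beta+1$ gives a point of $X$. Thus, whenever $\bar x\in\bar X$ is cut off,

$$w^\top x<w^\top\bar x+\tau\quad\text{for all binary } x \text{ of weight } \beta+1 \text{ that contain a spare item.} \tag{5}$$

*Step 2: Items of a good type have similar coefficients.* Consider two triples of a good type $T$. In $x^*$, add the omitted item of one triple and remove an item of the other. Applying (5) in both directions shows that the smallest coefficients of the two triples differ by at most $\tau+\nu/2$. Hence $|w_i-\omega(T)|\le\tau+\nu\le2\tau$ for each item $i$ of type $T$.

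*Step 3: Bad types can be bypassed.* At most $k$ partitions contain a group whose type is bad. At most $\binom k2$ partitions contain a group with two bad members. Since $k+\binom k2<k^2\le L$, we can fix a partition with neither property. For each bad base type $T$, let $G$ be its group in this partition and define

$$\omega(T):=\omega(G)-\sum_{T'\in G\setminus\{T\}}\omega(T').$$

From now on, we regard $\omega$ as a vector in $\mathbb R^B$.

Let $z\in\mathbb Z^B$, viewed as an integer combination of base types. Substituting $G-\sum_{T'\in G\setminus\{T\}}T'$ for each bad $T$ yields a combination $\tilde z$ of good types with $\|\tilde z\|\le2\|z\|$. To *apply* $z$ to a binary point means to add $\tilde z(T)$ items of each good type $T$, where a negative number means removal.

A point of $\bar X$ omits four items of each type and contains at least six that are not spare. So if $\|z\|\le2$, we can apply $z$ to it without removing a spare item. If $\|z\|\le1$, we can in addition leave one prescribed item untouched. At most $n/3$ items change. The weight changes by $\alpha^\top z$, and by Step 2 the $w$-value changes by $\omega^\top z$ up to an error of at most $2\tau n/3$.

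Applying $z$ and $-z$ to $x^*$ and using (5), we obtain

$$|\omega^\top z|\le n\tau\qquad\text{for all } z\in\mathbb Z^B \text{ with } \|z\|\le2,\ \alpha^\top z=0. \tag{6}$$

Now let $\bar x\in\bar X$ be cut off. If $\bar x_i=0$, we apply $-g^i$ without touching $i$ and then add $i$. If $\bar x_i=1$, we apply $g^i$ without touching $i$ and then remove $i$. In both cases, the weight is unchanged and a spare item remains. Hence (5) gives

$$w_i\le\omega^\top g^i+n\tau\ \text{ if } \bar x_i=0,\qquad w_i\ge\omega^\top g^i-n\tau\ \text{ if } \bar x_i=1. \tag{7}$$

*Step 4: The vector $\omega$ is close to a multiple of $\alpha$.* Let $\lambda:=\omega(p_N)/N^N$ and $\eta:=\omega-\lambda\alpha$. By (6), the vector $\eta$ satisfies each equation in (1) up to an error of $n\tau$. Inserting the first family of equations into the second and using $H^2=NI$ yields

$$|\eta(p_i)-N\eta(p_{i-1})|\le(N+1)n\tau,\qquad i\in[N].$$

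Since $\eta(p_N)=0$, downward induction gives $|\eta(p_i)|\le2n\tau$ for all $i$. The first and third equations in (1) then give $\|\eta\|\le(2N+1)n\tau$.

Each $g^i$ has at most $q$ ones, and $q(2N+1)+1\le n^2$. Thus (7) remains true with $\lambda a_i$ in place of $\omega^\top g^i$ and $n^3\tau$ in place of $n\tau$. Finally, (4) implies

$$\lambda N^{j_k}=\omega_k-\eta(p_{j_k})\ge n^3\tau .$$

Hence $\lambda>0$ and $\lambda E\ge n^3\tau\ge1$, which proves b) and the bound on $\lambda$. $\square$

A single effective inequality may have huge coefficients on $F$, as in a big-$M$ constraint. We exclude this by using that all inequalities of a formulation must be small in the same basis.

**Lemma 10.** *Let $U\in\mathbb Z^{r\times r}$ be nonsingular with $\|U\|\le c$, and let $f\ge1$ be an integer. Assume that $\psi\in\mathbb R^r$ satisfies $\|U^\top\psi\|\le2cE$ and has at most $f$ entries of absolute value greater than $2E$. Then $\|\psi\|\le4rE(fc)^f$.*

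*Proof.* Let $J:=\{i:|\psi_i|>2E\}$, which we may assume to be nonempty. The rows of $U$ indexed by $J$ contain a nonsingular $|J|\times|J|$ submatrix, whose determinant has absolute value at least 1. For each column $j$, we have

$$\Big|\sum_{i\in J}\psi_iU_{ij}\Big|\le2cE+2rcE\le4rcE.$$

Cramer's rule yields $|\psi_i|\le|J|!\,c^{|J|-1}\cdot4rcE\le4rE(fc)^f$ for $i\in J$. $\square$

We can now show that Theorem 5 is optimal.

**Theorem 11.** *There is a constant $\gamma>0$ such that, for infinitely many $n$, some knapsack set in $\{0,1\}^n$ has the following property: each of its $n$-variable formulations of size at most $2^{\gamma n^{1/4}}$ has coefficient size greater than $\sqrt n/600$.*

*Proof.* Consider the set $X$ constructed above and let $k:=\lfloor\sqrt L\rfloor=\Theta(n^{1/4})$. For large $q$, this satisfies (3). Since $q\ge\sqrt n/6$, it suffices to rule out a formulation of size $m\le\frac19(5/4)^k$ and coefficient size $c\le q/100$. Assume that one exists, and take $U$ and $W$ from Lemma 3.

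Let $i$ be an item and $\sigma\in\{0,1\}$. At least a third of the points of $\bar X$ satisfy $\bar x_i=\sigma$. Hence some row $w^{i,\sigma}$ of $W$ cuts off at least $|\bar X|/(3m)\ge3(4/5)^k|\bar X|$ of these points. In particular, this row is effective.

Let $w,w'$ be any two effective rows of $W$, with $\lambda,d$ and $\lambda',d'$ as in Lemma 9. The vector $\psi:=d-d'=w/\lambda-w'/\lambda'$ satisfies the assumptions of Lemma 10 with $f=6k$. Therefore

$$\|d-d'\|\le R:=4nE(6kc)^{6k}.$$

Fix $w$, and let $w'$ be first $w^{i,0}$ and then $w^{i,1}$. By Lemma 9 b), we get $|d_i|\le R+E$ for every item $i$.

Consequently, each column $u$ of $U$ satisfies

$$|a^\top u|\le\frac{|w^\top u|}{\lambda}+|d^\top u|\le cE+nc(R+E)=N^{O(k)} .$$

Since $k\le N^{1/4}$, this is at most $N^{N/2}$ for large $q$. By Lemma 8, the linear function $u\mapsto\sum_iu_ig^i(t)$ is even on all columns of $U$, and hence on all of $\mathbb Z^n$. But it has value 1 on the unit vector of an item of type $t$, a contradiction. $\square$

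In particular, these knapsack sets need $2^{\Omega(n^{1/4})}$ ternary inequalities in every basis.

### 3.3 Two Knapsack Constraints

Theorem 5 provides a good basis for each knapsack constraint separately. We now show that two constraints need not have a common one, even if they differ in only two coefficients.

**Theorem 12.** *There is a constant $\gamma>0$ such that, for infinitely many $n$, some intersection of two knapsack sets in $\{0,1\}^n$ has the following property: if an $n$-variable formulation of it has size $m\le2^{\gamma n^{1/4}}$ and coefficient size $c$, then*

$$\log c\ge\gamma\,\frac{n\log n}{\log(mn)} .$$

*In particular, $c\ge2^{\Omega(n)}$ if $m$ is polynomial in $n$.*

*Proof.* We keep the notation of Section 3.2 and work in dimension $n+2$. With $\Delta:=\mathbf 1^\top a-\beta$, let

$$X':=\{(x,s_1,s_2)\in\{0,1\}^{n+2}:\ a^\top x+\Delta s_1\le\beta+\Delta,\ \ a^\top x+\Delta s_2\le\beta+\Delta\}.$$

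Thus $x$ is unrestricted if $s_1=s_2=0$, and $x\in X$ otherwise. Since $X'\supseteq X\times\{0,1\}^2$, Lemma 3 applies to $X'$ and provides $U$ and $W$.

Let $k$ be the smallest integer with $2^k\ge4n^3$ and $(5/4)^k\ge9m$. Then $k=O(\log(mn))$, and (3) holds if $\gamma$ is small and $q$ is large.

Some row $(w,\mu_1,\mu_2)$ of $W$ cuts off at least $|\bar X|/m$ of the points in $\bar X\times\{(1,0)\}$ from $X'$. Let $(\bar x,1,0)$ be one of them. Because $X\times\{(1,0)\}\subseteq X'$, the vector $w$ is effective, and we take $\lambda$ and $F$ from Lemma 9. In the same way, the set $\bar X\times\{(0,1)\}$ yields a row $(w',\mu_1',\mu_2')$, a point $(\bar x',0,1)$, and $\lambda'$, $F'$.

One of the types $p_{N-3k},\dots,p_N$ has no item in $F$. Let $i$ be an item of this type with $\bar x_i=0$. Since $(\bar x+e_i,0,0)\in X'$, we have $\mu_1>w_i$, and hence

$$\mu_1/\lambda>N^{N-3k}-E .$$

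One of the types $p_0,\dots,p_{3k}$ has no item in $F'$. Let $j$ be an item of this type with $\bar x'_j=1$. Since $(\bar x'-e_j,1,1)\in X'$, we have $\mu_1'<w'_j$, and hence

$$\mu_1'/\lambda'<N^{3k}+E .$$

For large $q$, the vector $\psi:=(w,\mu_1,\mu_2)/\lambda-(w',\mu_1',\mu_2')/\lambda'$ therefore has an entry greater than $N^{N/2}$. On the other hand, it satisfies the assumptions of Lemma 10 with $f=6k+2$. This gives

$$N^{N/2}\le4(n+2)N^{2k}(fc)^f .$$

Since $k\le N^{1/4}$, we conclude that $f\log c\ge\frac14N\log N$ for large $q$, which proves the assertion. $\square$

## 4 Sparse Formulations

In the original variables, the knapsack set $\{x\in\{0,1\}^n:\mathbf 1^\top x\le n-1\}$ needs an inequality with $n$ non-zeros [6, Example 13]. Additional variables for partial sums reduce the number of non-zeros to three [6, Appendix A]. We show that a change of basis alone reduces it to two for every knapsack set.

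It is known that coprime coefficients allow hard problems to be encoded with two integer variables per inequality: this underlies the NP-completeness result of Lagarias [9]. Here we use coprimality to make a banded matrix unimodular.

**Theorem 13.** *Let $X=\{x\in\{0,1\}^n:Ax\le b\}$ with $A\in\mathbb R^{r\times n}$, $r\ge1$. Then there are $A'\in\mathbb Z^{r\times n}$, $b'\in\mathbb Z^r$, and a unimodular matrix $U$ such that*

$$X=\{Uy: y\in\mathbb Z^n,\ 0\le Uy\le\mathbf 1,\ A'Uy\le b'\}$$

*and each row of $U$ and of $A'U$ has at most $2r$ non-zeros.*

*Proof.* After increasing $b$ slightly, no binary point satisfies an inequality of $Ax\le b$ with equality. Then every matrix sufficiently close to $A$ defines the same set $X$. It thus suffices to find a suitable rational matrix $A'$ close to $A$, since we can clear denominators and round down the right-hand side afterwards. If $n\le2r$, we take $U=I$. So let $n>2r$.

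By a small perturbation, we may assume that all $r\times r$ minors of $A$ are non-zero. For each $j\in[n-r]$, the kernel of $A$ then contains a vector with support exactly $\{j,\dots,j+r\}$. These vectors are the columns of a matrix $K$ of rank $n-r$.

By the prime number theorem, a large multiple of $K$ can be approximated, with arbitrarily small relative error, by an integer matrix $K'$ with the same support whose entries $K'_{jj}$ and $K'_{j+r,j}$, $j\in[n-r]$, are pairwise distinct primes up to sign. The orthogonal complement of the column space of $K'$ is a rational subspace. As the error tends to zero, it converges to the row space of $A$. Hence we can choose $K'$ and a rational matrix $A'$ with $A'K'=0$ such that $A'$ is as close to $A$ as required.

The first $n-r$ rows of $K'$ form a triangular matrix, and so do the last $n-r$ rows. Their determinants $P$ and $P'$ are coprime. Therefore the group $\Gamma:=\mathbb Z^n/K'\mathbb Z^{n-r}$ is torsion-free, i.e., $\Gamma\cong\mathbb Z^r$. The classes of the first $r$ unit vectors generate a subgroup of index $|P'|$, and those of the last $r$ unit vectors generate a subgroup of index $|P|$. Together, they generate $\Gamma$.

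We can thus choose integer vectors $u_1,\dots,u_r$, supported on the first $r$ and last $r$ coordinates, whose classes form a basis of $\Gamma$. The $n$ columns of $U:=(K',u_1,\dots,u_r)$ generate $\mathbb Z^n$, so $U$ is unimodular.

Each of the first $r$ and last $r$ rows of $U$ has at most $r$ non-zeros in $K'$ and at most $r$ further ones. Every other row has at most $r+1$ non-zeros. Finally, $A'K'=0$ shows that only the last $r$ columns of $A'U$ can be non-zero. $\square$

**Corollary 14.** *Every knapsack set $X\subseteq\{0,1\}^n$ has a 2-sparse $n$-variable formulation of size $2n+1$. If $X$ is full-dimensional, it has no 1-sparse $n$-variable formulation.*

*Proof.* The first statement is Theorem 13 for $r=1$. For the second, note that $\pi$ is bijective if $X$ is full-dimensional. The mixed-integer points of a 1-sparse system form a product of $n$ subsets of $\mathbb R$. If this product is full-dimensional, it has at least $2^n$ elements, whereas $|X|<2^n$. $\square$

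**Remark 15.** Theorem 5 and Corollary 14 cannot be combined into one formulation of the same shape. Consider systems $0\le Uy\le\mathbf 1$, $y_n\le\delta$, where $U$ is unimodular, $\|U\|\le c$, and each row of $U$ has at most $s$ non-zeros. There are at most $(n(2c+1))^{sn}$ such matrices, and each defines at most $2^n+1$ binary sets as $\delta$ varies. There are $2^{\Omega(n^2)}$ threshold functions, see Muroga [11], and hence $2^{\Omega(n^2)}$ knapsack sets. Thus some knapsack set requires $s\log(nc)=\Omega(n)$ in every system of this shape.

## 5 Conclusion

Known lower bounds on the coefficients and sparsity of knapsack formulations depend strongly on the basis. Without any additional variable or inequality, the worst-case coefficient size drops from $n^{(1/2+o(1))n}$ to $O(\sqrt n)$. For infinitely many $n$, this order cannot be improved with up to $2^{\gamma n^{1/4}}$ inequalities. Alternatively, at the price of large coefficients, the number of non-zeros per inequality drops from $n$ to two. The sparsity bound extends to several constraints, whereas formulations of polynomial size with $n$ variables can need exponential coefficients already for two.

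Several questions remain open. Can a formulation with $n$ variables, polynomial size, and polynomially bounded coefficients be computed from $(a,\beta)$ in polynomial time? The proof of Lemma 4 does not give this, because separating over its polyhedron is itself a knapsack problem. Furthermore, we do not know how the optimal coefficient size decreases as the number of inequalities grows from $2^{n^{1/4}}$ to $2^n$. Finally, it would be interesting to know whether the trade-off in Remark 15 is attained up to logarithmic factors.
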